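\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Adversarial examples from two parallel lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it take to prove that robust learning is harder than ordinary learning in the statistical query (SQ) model? We show that it takes only Chebyshev's inequality and the fact that two points determine a line.

Bubeck, Price and Razenshteyn gave a classification task in $\R^d$ for which (i) a linear classifier is accurate, (ii) few samples identify a classifier that resists large perturbations, and (iii) resisting even tiny perturbations costs exponentially many statistical queries. We prove their theorem from scratch in about a page, taking the two classes to be parallel lines over a finite field. The parameters also improve: one sample per class replaces $O(d)$ samples, the robust error is zero, and the lower bound becomes $2^{\Omega(d)}$ queries of precision $2^{-\Omega(d)}$.
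\end{abstract}

\section{Introduction}

In binary classification a learner has access to two unknown distributions $D_0$ and $D_1$ on $\R^d$, and looks for a rule that tells their samples apart. The rule is \emph{robust} if it remains correct when an adversary moves each sample by a bounded amount. Bubeck, Price and Razenshteyn~\cite{BPR} proposed that robust rules may exist, and be determined by little data, and still be out of computational reach. Their main theorem establishes this in the statistical query model.

Their proof has four substantial steps:
\begin{enumerate}
\item Gauss--Hermite quadrature and the spacing of Hermite roots give two nearly separated distributions on $\R$ with many Gaussian moments.
\item Products of these are hidden in one of exponentially many nearly orthogonal subspaces.
\item A high-order Taylor expansion bounds the pairwise correlations, and the method of~\cite{FGRVX} turns this into a query lower bound.
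\item A uniform convergence argument bounds the number of samples.
\end{enumerate}
The purpose of this paper is to prove the same theorem with none of these steps. Section~\ref{sec:related} describes earlier work and what we take from it, Section~\ref{sec:sq} states the theorem, and Section~\ref{sec:overview} gives the idea. The complete proof is in Section~\ref{sec:main}.

\subsection{Related work on the hardness of robust learning}\label{sec:related}

Several short proofs are known for \emph{conditional} analogues of the theorem. Bubeck, Lee, Price and Razenshteyn~\cite{BLPR} use a trapdoor pseudorandom generator. Degwekar, Nakkiran and Vaikuntanathan~\cite{DNV} apply an error-correcting code to the graphs of a pseudorandom function and of its complement. Our classes have this shape too: a graph and its translate. Nakkiran~\cite{Nak} places a hard Boolean function on the vertices of a cube in $\R^d$, where rounding undoes the perturbation, and we use the same embedding. Like these papers, we borrow from~\cite{BPR} the device of writing the label in one fragile coordinate.

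Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{GKKW} give a general reduction from PAC learning to robust learning, based on a repetition code. They do not state it for statistical queries, but applying it to parities is the shortest route to the SQ theorem that we can assemble from the literature. Besides the encoding, that route needs the Fourier-analytic SQ lower bound for parities~\cite{Kearns,BFJKMR}, a simulation of the reduction by statistical queries, and a separate sample complexity bound. Our proof has no Fourier analysis, no reduction and no generalization bound. A single interpolation fact gives both the learning algorithm and the lower bound.

The other close work is that of Feldman~\cite[Section~7.2]{Feldman}, which is not about robustness. He showed that indicators of lines in a finite plane are learnable from a constant number of samples but hard for SQ algorithms, using his statistical dimension and average correlations. The choice of lines is thus his. The estimate that we use instead is the two-point sampling bound of Chor and Goldreich~\cite{CG}. Pairwise independence has been used for SQ lower bounds before, see~\cite[Appendix~C]{CGKM}, and answering queries from a fixed reference distribution is the standard strategy of~\cite{Kearns,BFJKMR,FGRVX}. Our contribution is to arrange these ideas into one task on which each part of the theorem takes a few lines. No result from these papers is assumed below.

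\subsection{The SQ model}\label{sec:sq}

An algorithm in the model of Kearns~\cite{Kearns} sees no samples. It names bounded functions and is told their expectations up to an additive error, called the precision. The result to be proved is the following; the terms are defined in Section~\ref{sec:defs}.

\begin{theorem}[{\cite[Theorem~4.1]{BPR}}]\label{thm:bpr}
Fix sufficiently small $\rho,\gamma>0$. For large $d$ there is a task consisting of $2^{d^{O(1)}}$ pairs of distributions on $\R^d$ with these properties.
\begin{itemize}
\item Samples have Euclidean norm $O(\sqrt d)$ with high probability.
\item An accurate linear classifier can be learned in polynomial time.
\item Each pair has an $(\Omega(\sqrt{1/\gamma}),2^{-d^{\Omega(\gamma)}})$-robust classifier, and $O(d)$ samples suffice to learn an $(\Omega(\sqrt{1/\gamma}),0.01)$-robust one.
\item If $\eps>\rho$, then learning an $(\eps,0.01)$-robust classifier takes $2^{d^{\Omega(1)}}$ statistical queries, even at precision $2^{-d^{\Omega(\gamma)}}$.
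\end{itemize}
\end{theorem}

In~\cite{BPR} perturbations are measured in $\ell_2$, and a Hadamard transform gives a version for $\ell_\infty$ with diameter $O(\sqrt{d\log d})$. Our family works for all $\ell_p$ norms at once.

\subsection{Overview of the proof}\label{sec:overview}

Place the points of a finite plane far apart in $\R^d$. Class $0$ is a secret line of the plane and class $1$ is a parallel line. The two lines are disjoint, so whoever knows them can classify robustly.

We then use twice that two points determine a line. First, two samples reveal the secret. Second, the points of a random line are pairwise independent, so the average of a fixed query over the line is almost always very close to its average over the plane. The oracle can therefore report averages over the plane, which do not depend on the secret. Finally we treat the algorithm's output, with the label coordinate erased, as one more query. It has nearly the same average on both classes, so it is no better than a guess.

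\section{Definitions}\label{sec:defs}

We work in the setting of~\cite{BPR}. Fix $p\in[1,\infty]$ and let $\|\cdot\|$ be the $\ell_p$ norm. For a distribution $D$ and a function $h$ we write $D(h)=\E_{X\sim D}\,h(X)$.

\begin{definition}
A \emph{task} is a family of pairs $(D_0,D_1)$ of distributions on $\R^d$. A classifier $f\colon\R^d\to\{0,1\}$ is \emph{$(\eps,\delta)$-robust} for a pair if both of its \emph{robust errors}
\[
\Prob_{X\sim D_i}\big[\,f(X+z)\ne i\text{ for some $z$ with }\|z\|\le\eps\,\big],\qquad i\in\{0,1\},
\]
are at most $\delta$.
\end{definition}

\begin{definition}
An \emph{oracle of precision $\tau$} for $(D_0,D_1)$ answers each query $h\colon\R^d\to[0,1]$ with two numbers, within $\tau$ of $D_0(h)$ and $D_1(h)$ respectively. An \emph{SQ algorithm with $T$ queries} asks at most $T$ queries and then outputs a classifier, whatever answers it receives. It may be adaptive, randomized and computationally unbounded.
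\end{definition}

To \emph{learn} a classifier of a given quality means to output one with probability at least $2/3$, for every pair in the task and, in the SQ model, for every oracle.

\section{Lower bound for the SQ model}\label{sec:main}

We prove the following quantitative form of Theorem~\ref{thm:bpr}.

\begin{theorem}\label{thm:main}
Let $M,\rho>0$, let $n\ge1$ and $d\ge 2n+1$ be integers, and put $\tau=2^{-n/4}$. There is a task consisting of $4^n$ pairs of distributions on $\R^d$ such that:
\begin{itemize}
\item[(i)] All samples have Euclidean norm at most $\rho+3M\sqrt{2n}$.
\item[(ii)] The linear classifier $\mathbf 1\{x_1>\rho/2\}$ has zero error on every pair.
\item[(iii)] Every pair has an $(M,0)$-robust classifier, which can be found with probability $1-2^{-n}$ from one sample of each class.
\item[(iv)] Let $\eps\ge\rho/2$ and $\delta<1/2-\tau$. For every SQ algorithm with at most $1/\tau$ queries there are a pair and an oracle of precision $\tau$ for which the output is $(\eps,\delta)$-robust with probability at most $\tau$.
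\end{itemize}
\end{theorem}

To obtain Theorem~\ref{thm:bpr} for $\rho\le1$ and $\gamma\le1/3$, take $M=\sqrt{1/\gamma}$ and $n=\lfloor\gamma d\rfloor$. There are at most $2^d$ pairs, and samples have norm at most $1+3\sqrt{2d}$. As in~\cite{BPR}, one linear classifier serves all pairs, so the learner just outputs it. For large $d$ we have $1/\tau=2^{\Omega(\gamma d)}\ge2^{\sqrt d}\ge 2^{d^\gamma}$. An oracle of precision $\tau$ is also an oracle of any coarser precision, so (iv) gives the last item.

One may also let $\gamma$ depend on $d$. For example, $\gamma=d^{-1/2}$ gives robustness $d^{1/4}$ with $1/\tau=2^{\Omega(\sqrt d)}$, whereas the robustness obtained in~\cite{BPR} stays below $\sqrt{\log d}$.

\subsection{Hard family of distributions}

Let $\F$ be the field with $q=2^n$ elements, written as $n$-bit strings. For $(u,v)\in\F^2$, form $e(u,v)\in\R^{d-1}$ by listing the $2n$ bits of $u$ and $v$, multiplying them by $3M$, and padding with zeros. Two different points of $\F^2$ give vectors that differ by $3M$ in some coordinate, so
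\begin{equation}\label{eq:sep}
\|e(u,v)-e(u',v')\|>2M\qquad\text{whenever }(u,v)\ne(u',v').
\end{equation}

A \emph{line} is a function $L(t)=at+b$ with $a,b\in\F$. Two points determine a line:
\begin{equation}\label{eq:two}
\text{for $t\ne t'$, the map $L\mapsto(L(t),L(t'))$ is a bijection from the set of lines onto $\F^2$.}
\end{equation}
The task has one pair $(D_0^L,D_1^L)$ for each of the $q^2=4^n$ lines. With $t$ uniform in $\F$,
\[
D_0^L\text{ is the law of }\big(0,\ e(t,L(t))\big),
\qquad
D_1^L\text{ is the law of }\big(\rho,\ e(t,L(t)+1)\big).
\]
Parts (i) and (ii) are immediate from this definition.

\subsection{Robust learning with two samples}

\begin{proof}[Proof of (iii)]
Define $f_L(x)$ as follows: find a point $(u,v)$ for which $e(u,v)$ is nearest to $(x_2,\dots,x_d)$, and output $0$ if $v=L(u)$ and $1$ otherwise. If a sample of $D_i^L$ is moved by at most $M$, then by~\eqref{eq:sep} the point found is still $(t,L(t)+i)$, and the output is $i$. So $f_L$ is $(M,0)$-robust.

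One sample of each class reveals $(t,L(t))$ and $(t',L(t')+1)$, with $t,t'$ independent and uniform. With probability $1-1/q$ we have $t\ne t'$, and then~\eqref{eq:two} gives $L$, hence $f_L$.
\end{proof}

\subsection{SQ lower bound for learning a robust classifier}

Let $N_i$ be the law of $(i\rho,\,e(u,v))$ with $(u,v)$ uniform in the whole plane $\F^2$. A fixed query can rarely tell $D_i^L$ from $N_i$.

\begin{lemma}\label{lem:cheb}
Fix $h\colon\R^d\to[0,1]$ and $i\in\{0,1\}$. For a uniformly random line $L$,
\[
\Prob_L\big[\,|D_i^L(h)-N_i(h)|>\tau\,\big]\le\tau^2/4 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:two}, the values $L(t)$, $t\in\F$, are uniform and pairwise independent. Hence
\[
D_i^L(h)=\frac1q\sum_{t\in\F}h\big(i\rho,\ e(t,L(t)+i)\big)
\]
has mean $N_i(h)$ and is an average of $q$ pairwise independent variables with values in $[0,1]$. Its variance is therefore at most $1/(4q)=\tau^4/4$. Apply Chebyshev's inequality.
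\end{proof}

\begin{proof}[Proof of (iv)]
The oracle for $L$ answers a query $h$, for each $i$, with $N_i(h)$ if this is within $\tau$ of $D_i^L(h)$, and with $D_i^L(h)$ otherwise. It has precision $\tau$.

Fix the algorithm's random bits, and consider the run in which every query $h$ is answered with $(N_0(h),N_1(h))$. Let $h_1,\dots,h_T$ be the queries of this run, where $T\le 1/\tau$, and let $f$ be its output. Put
\[
h_0(x)=f(\rho/2,x_2,\dots,x_d).
\]
None of these functions depends on $L$. By Lemma~\ref{lem:cheb} and a union bound, all lines except a fraction of at most $2(T+1)\cdot\tau^2/4\le\tau$ satisfy
\begin{equation}\label{eq:good}
|D_i^L(h_j)-N_i(h_j)|\le\tau\qquad\text{for all }i\in\{0,1\}\text{ and }0\le j\le T.
\end{equation}

Take such a line. Query by query, its oracle gives the answers of the run above, so the algorithm outputs $f$. The adversary can move the first coordinate of any sample to $\rho/2$, since $\eps\ge\rho/2$. The two robust errors of $f$ are therefore at least $D_0^L(h_0)$ and $1-D_1^L(h_0)$. As $h_0$ ignores the first coordinate, $N_0(h_0)=N_1(h_0)$. So by~\eqref{eq:good} the two errors add up to at least $1-2\tau>2\delta$, and $f$ is not $(\eps,\delta)$-robust.

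Thus for each choice of its random bits the algorithm succeeds on at most a $\tau$ fraction of the lines. By averaging, there is a line on which it succeeds with probability at most $\tau$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and with it of Theorem~\ref{thm:bpr}.

\section{Conclusion and future directions}

The SQ separation of~\cite{BPR} follows from one variance bound for a pair of parallel lines. The geometry of $\R^d$ enters only through~\eqref{eq:sep} and the label coordinate, so the construction is easy to modify. Appendix~\ref{app:variants} raises the robustness to the optimal order $\sqrt d$ and smooths the distributions. Two matters lie outside the theorem, and our proof does not address them.
\begin{enumerate}
\item \emph{Hardness for all algorithms.} Like parity, our task is easy for an algorithm that sees samples and solves linear equations. The authors of~\cite{BPR} conjecture that their Gaussian task is hard in general, and that remains a reason to study it. See~\cite{BRST} for lattice-based hardness of closely related Gaussian mixtures, and~\cite{BLPR,DNV} for other tasks that are hard under cryptographic assumptions.
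\item \emph{Natural data.} Our distributions are artificial. Whether a similar obstruction occurs for data such as images, a question raised in~\cite{BPR}, is not affected by the present argument.
\end{enumerate}

\appendix

\section{Two variants of the hard family}\label{app:variants}

Neither variant is needed for Theorem~\ref{thm:bpr} or Theorem~\ref{thm:main}. In both we take $p=2$.

\subsection{Making the classifier maximally robust}

We use the standard greedy packing bound.

\begin{lemma}\label{lem:pack}
A ball of radius $R$ in $\R^m$ contains $2^m$ points at pairwise distances greater than $R/2$.
\end{lemma}

\begin{proof}
Choose the points one at a time. While there are fewer than $2^m$, the closed balls of radius $R/2$ around them have smaller total volume than the ball of radius $R$. Some point of that ball is then uncovered, and we choose it next.
\end{proof}

Let $d\ge3$ and $n=\lfloor(d-1)/2\rfloor$. Apply Lemma~\ref{lem:pack} to the ball of radius $\sqrt d$ about the origin of $\R^{d-1}$, and let $e$ be any injection of $\F^2$ into the resulting set of $2^{d-1}\ge4^n$ points. Then~\eqref{eq:sep} holds with $M=\sqrt d/4$, and the proofs of (ii)--(iv) used nothing else about $e$.

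We get a task whose samples have norm at most $\rho+\sqrt d$, for which one sample per class yields a $(\sqrt d/4,0)$-robust classifier, and for which (iv) holds with $\tau=2^{-\Omega(d)}$. For $\rho\le1$ this robustness is optimal up to a constant factor, since a perturbation of size $\rho+\sqrt d$ can move every sample to the origin. The classifier is thus maximally robust in the sense of~\cite{BLPR}. For this choice of $e$ we do not claim that it can be evaluated efficiently.

\subsection{Making the distributions continuous}

The distributions of~\cite{BPR} have a density in all coordinates but the label. To arrange this here, add to the last $d-1$ coordinates of $D_i^L$ and of $N_i$ an independent vector $Z$, uniform in the ball of radius $M/2$. The bound in (i) grows by $M/2$, and (ii) is unaffected. By~\eqref{eq:sep} each sample still determines its point of $\F^2$, and $f_L$ is $(M/2,0)$-robust, so (iii) holds with $M/2$ in place of $M$. Lemma~\ref{lem:cheb} for the new distributions and a query $h$ is the old lemma for the query $x\mapsto\E\,h(x+(0,Z))$. The proof of (iv) then applies unchanged.

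\end{document}
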